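# One heavy-tailed prior suffices for the module criticality bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the PAC-Bayesian bound of Chatterji, Neyshabur and Sedghi, which relates the generalization of a deep network to the criticality of its modules. Earlier proofs tune a Gaussian prior over a grid of variances and take a union bound. We use a single Student prior, and the logarithmic complexity term comes from one application of Jensen's inequality. The leading constant is unchanged, and for $d$ modules and $m$ samples the remainder becomes $\frac{d-1}{2}\log m$. With a log-Cauchy prior, the same step gives a bound that holds for all noise levels at once.

## 1 Introduction

Deep networks often generalize although they have far more parameters than training examples. One proposed explanation is that much of a trained network can be moved back towards its initialization, and perturbed by noise, without harming its predictions. Chatterji et al. (2019) made this quantitative. Their main theorem bounds the generalization error of the perturbed network by charging $k\log(1+r^2/(k\sigma^2))$ to a module that has $k$ parameters, lies at distance $r$ from initialization, and receives noise of standard deviation $\sigma$.

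Their proof uses the PAC-Bayes theorem (McAllester, 1999). The logarithm arises from optimizing the variance of a Gaussian prior. Since a prior may not depend on the data, they optimize over a grid and take a union bound, as do Langford and Caruana (2002) and Dziugaite and Roy (2017). The shortest version of this argument that we know is the one-module version of Foret et al. (2021), which underlies sharpness-aware minimization and remains in use (Takeishi, 2026).

A logarithm can also come from the tail of the prior. Dalalyan and Tsybakov (2008) used this idea for sparse regression. The closest work to ours is that of Huggins and Tenenbaum (2015), who bound the divergence of a Gaussian from a multivariate Student distribution and derive regret and PAC-Bayesian risk bounds. They also let the degrees of freedom grow in proportion to the dimension. Mixing over a tuning parameter instead of discretizing it is an older idea (Robbins, 1970; see also Koolen and van Erven, 2015).

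In this paper we show that a Student prior with $k/(m-1)$ degrees of freedom gives the module criticality bound with its exact constant. Our contribution is this choice, together with a divergence estimate whose additive cost is $\log m$ in every dimension. Section 2 recalls the bound and the grid argument, and Section 3 states our results. The proof, including the PAC-Bayes theorem itself, is in Appendix A.

**Notation:** The training set $S$ consists of $m\ge2$ independent samples from a distribution $D$. The empirical and population zero-one losses of a predictor $f$ are $\mathcal L_S(f)$ and $\mathcal L_D(f)$. We treat weight matrices as vectors, so $\|\cdot\|$ is the Frobenius norm. Logarithms are natural, and $\mathrm{KL}$ is the Kullback–Leibler divergence.

## 2 Towards a single prior

### 2.1 Setting

A network $f_\Theta$ has parameters $\Theta=(\theta_1,\dots,\theta_d)$, where $\theta_i\in\mathbb R^{k_i}$ belongs to module $i$. The architecture is arbitrary: we assume only that the loss is jointly measurable in the parameters and the example. The initialization $\Theta^0$ is independent of $S$, and we condition on it. The final weights $\Theta^F$ may depend on $S$ in any way.

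For $\alpha_i\in[0,1]$ and $\sigma_i>0$, let $\Theta^\alpha$ have blocks $(1-\alpha_i)\theta_i^0+\alpha_i\theta_i^F$, and let $U$ have independent blocks $u_i\sim\mathcal N(0,\sigma_i^2I)$. Put

$$
z_i=\alpha_i(\theta_i^F-\theta_i^0),\qquad v_i=\sigma_i^2+\frac{\|z_i\|^2}{k_i}.
$$

The generalization gap and the complexity term are

$$
\Delta=\mathbb E_U[\mathcal L_D(f_{\Theta^\alpha+U})]-\mathbb E_U[\mathcal L_S(f_{\Theta^\alpha+U})],
$$

$$
C=\sum_{i=1}^d k_i\log\left(1+\frac{\alpha_i^2\|\theta_i^F-\theta_i^0\|^2}{k_i\sigma_i^2}\right)=\sum_{i=1}^d k_i\log\frac{v_i}{\sigma_i^2}.
$$

Theorem 3.2 of Chatterji et al. (2019) says that, given $\delta\in(0,1)$, $\sigma_i\in(0,1]$ and $\alpha_i\in[0,1]$, with probability at least $1-\delta$,

$$
\Delta\le\sqrt{\frac{\frac14C+\log\frac m\delta+R}{m-1}},\qquad R=\widetilde{\mathcal O}(1). \tag{1}
$$

Here $\widetilde{\mathcal O}(1)$ stands for one logarithmic term per module. Their appendix specifies it as $\sum_i\log(7m-2\log v_i)$. This expression tends to $-\infty$ as some $v_i$ approaches $e^{7m/2}$, making the radicand negative, and it is undefined beyond that point. We therefore read it as

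$$
R_0=\sum_{i=1}^d\log\max\{1,\ 7m-2\log v_i\}, \tag{2}
$$

which equals the printed expression whenever every $v_i\le e^{(7m-1)/2}$.

### 2.2 Tuning the prior on a grid

The proofs of Chatterji et al. (2019) and Foret et al. (2021) quote the PAC-Bayes theorem and then take five steps.

1. Compute the divergence between two Gaussians, and find that the best prior variance is the data-dependent number $v_i$.
2. Treat large $v_i$ separately, by showing that the bound is then vacuous.
3. Cover the remaining range by a geometric grid of ratio $e^{1/k_i}$, and divide $\delta$ among the grid points.
4. Round $v_i$ to the grid and bound the effect on the divergence.
5. Bound the index of the chosen grid point, to control its share of $\delta$.

Our proof of (1) uses none of these steps.

### 2.3 Which priors fail to replace the grid

**A fixed Gaussian:** The divergence grows quadratically in $\|z_i\|$, whereas $C$ grows logarithmically.

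**A multivariate Cauchy:** The growth is now logarithmic, but the coefficient $k_i$ becomes $k_i+1$. Even at $z_i=0$, the divergence grows like $\frac12\log k_i$ (Fahs et al., 2024), and (2) has no such term.

**A Student prior with the noise estimated separately:** The estimate of Huggins and Tenenbaum (2015, Appendix C.2) moves the posterior variance out of the logarithm into a trace term. For the prior used below, that term equals $mk_i/2$. We keep the variance inside the logarithm, where it almost cancels against the normalizing constant.

## 3 Generalization bounds based on heavy-tailed priors

Suppose that the negative log-density of a prior is a concave function of $\|w\|^2$. By Jensen's inequality, its posterior average is at most its value at the posterior mean of $\|w\|^2$. A density proportional to $\|w\|^{-k}$ would give exactly the logarithm in $C$, but it is not integrable.

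We therefore smooth this density at the origin and raise the exponent from $k$ to $km/(m-1)$. The PAC-Bayes theorem divides the divergence by $m$, so the larger exponent produces exactly the denominator $m-1$ in (1).

**Definition 3.1 (Module prior).** For dimension $k$ and noise level $\sigma$, let

$$
a=\frac{k}{2(m-1)},\qquad b=a+\frac k2=ma.
$$

The module prior $P_{k,\sigma}$ is the Student distribution on $\mathbb R^k$ with density

$$
p(w)=\frac{a^a\,\Gamma(b)}{\Gamma(a)\,(2\pi\sigma^2)^{k/2}}\left(a+\frac{\|w\|^2}{2\sigma^2}\right)^{-b}.
$$

This is a probability density because it is the average of the $\mathcal N(0,\sigma^2I/\lambda)$ density against the Gamma density $a^a\lambda^{a-1}e^{-a\lambda}/\Gamma(a)$.

### 3.1 A PAC-Bayesian bound without a grid

**Theorem 3.2.** *Fix $D$, $m\ge2$, $\delta\in(0,1)$ and $\sigma_1,\dots,\sigma_d>0$. With probability at least $1-\delta$ over $S$, simultaneously for all $\Theta^F$ and all $\alpha$,*

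$$
\Delta^2\le\frac{C}{4(m-1)}+\frac{d\log m+\log\frac{m+1}{\delta}}{2m}. \tag{3}
$$

*In particular, (1) holds with $R=\frac{d-1}{2}\log m$.*

The proof is in Appendix A. This is the theorem of Chatterji et al. (2019), with a remainder that does not depend on the weights, the noise levels or the module sizes. The restriction $\sigma_i\le1$ is not needed. Their explicit remainder follows by comparison.

**Corollary 3.3.** *If every $\sigma_i\le1$, then on the same event (1) holds with $R=R_0$.*

**Noise levels chosen after training.** The statement of (1) fixes the $\sigma_i$ before the sample is drawn. However, Corollary 3.3 of Chatterji et al. (2019) optimizes over them, which requires a bound uniform in $\sigma$. In Appendix B we change only the prior, and obtain (1) simultaneously for all $\Theta^F$, $\alpha$ and $\sigma$, with

$$
R=\frac12\sum_{i=1}^d\log\big(k_i(16+\log^2v_i)\big). \tag{4}
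$$

This is again one logarithmic term per module. Like the remainder of Foret et al. (2021), it involves $\log k_i$. Appendix C shows that, for general predictors, a bound uniform in $\sigma$ cannot have the remainder $R_0$.

## 4 Conclusion

The module criticality bound follows from one use of the PAC-Bayes theorem with one prior. Jensen's inequality produces the complexity term, and the only other estimate is a bound on the normalizing constant of the prior. The case $d=1$ can also replace the grid step in the generalization bound for sharpness-aware minimization.

# Appendix

## A Proof of Theorem 3.2

We use the following standard form of the PAC-Bayes theorem, and include its usual proof so that every constant can be checked. Write $g(\Theta)=\mathcal L_D(f_\Theta)-\mathcal L_S(f_\Theta)$.

**Theorem A.1 (McAllester, 1999; Seeger, 2002).** *Let $P$ be a distribution on parameters that does not depend on $S$. With probability at least $1-\delta$, every distribution $Q$ satisfies*

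$$
2m\,(\mathbb E_Q\,g)^2\le \mathrm{KL}(Q\|P)+\log\frac{m+1}{\delta}.
$$

*Proof.* For fixed $\Theta$, the random variable $g(\Theta)$ takes at most $m+1$ values. By the inequality of Hoeffding (1963), it takes the value $t$ with probability at most $e^{-2mt^2}$. Hence $\mathbb E_S\,e^{2mg(\Theta)^2}\le m+1$. By Tonelli's theorem and Markov's inequality, $\mathbb E_P\,e^{2mg^2}\le(m+1)/\delta$ with probability at least $1-\delta$. For every $Q$ of finite divergence, two applications of Jensen's inequality give

$$
2m(\mathbb E_Q\,g)^2-\mathrm{KL}(Q\|P)\le\mathbb E_Q\log\frac{e^{2mg^2}}{dQ/dP}\le\log\mathbb E_P\,e^{2mg^2}.\qquad\square
$$

Now let $W\sim\mathcal N(z,\sigma^2I)$ in $\mathbb R^k$. Its entropy is $\frac k2\log(2\pi e\sigma^2)$, and $\mathbb E\|W\|^2=k\sigma^2+\|z\|^2$. If $P$ has density $e^{-\phi(\|w\|^2)}$ with $\phi$ concave on $(0,\infty)$, Jensen's inequality gives

$$
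\begin{aligned}
\mathrm{KL}\big(\mathcal N(z,\sigma^2I)\,\|\,P\big)
&=\mathbb E\,\phi(\|W\|^2)-\frac k2\log(2\pi e\sigma^2)\\
&\le\phi\big(k\sigma^2+\|z\|^2\big)-\frac k2\log(2\pi e\sigma^2).
\end{aligned}\tag{5}
$$

**Lemma A.2.** *For every $z\in\mathbb R^k$,*

$$
\mathrm{KL}\big(\mathcal N(z,\sigma^2I)\,\|\,P_{k,\sigma}\big)\le\frac{mk}{2(m-1)}\log\left(1+\frac{\|z\|^2}{k\sigma^2}\right)+\log m .
$$

*Proof.* For $P_{k,\sigma}$, the function $\phi(x)$ is $b\log(a+x/(2\sigma^2))$ plus a constant, so it is concave. Put $G(x)=\Gamma(x)(e/x)^x$. Since $a+\frac k2=b$, the right side of (5) equals

$$
b\log\left(b+\frac{\|z\|^2}{2\sigma^2}\right)+a-b+\log\frac{\Gamma(a)}{a^a\,\Gamma(b)}
=b\log\left(1+\frac{\|z\|^2}{2b\sigma^2}\right)+\log\frac{G(a)}{G(b)}.
$$

As $2b=mk/(m-1)\ge k$, it remains to show that $G(a)\le mG(b)$.

Substituting $y=xe^t$ in $\Gamma(x)=\int_0^\infty y^{x-1}e^{-y}\,dy$ gives $G(x)=\int_{\mathbb R}e^{-x\psi(t)}\,dt$, where $\psi(t)=e^t-1-t$. The function $\psi$ is convex and vanishes at $0$, so $m\psi(t)\le\psi(mt)$. Therefore

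$$
G(b)=\int_{\mathbb R}e^{-am\psi(t)}\,dt\ \ge\ \int_{\mathbb R}e^{-a\psi(mt)}\,dt=\frac{G(a)}m.\qquad\square
$$

*Proof of Theorem 3.2.* Under the prior $P$, let the blocks $\theta_i-\theta_i^0$ be independent with laws $P_{k_i,\sigma_i}$. This prior does not depend on $S$, $\Theta^F$ or $\alpha$. Let $Q$ be the law of $\Theta^\alpha+U$. Then $\mathbb E_Q\,g=\Delta$, and under $Q$ the same blocks are independent with laws $\mathcal N(z_i,\sigma_i^2I)$. Divergences add over independent blocks, so Lemma A.2 gives

$$
\mathrm{KL}(Q\|P)\le\frac{mC}{2(m-1)}+d\log m.
$$

Substituting this into Theorem A.1 and dividing by $2m$ proves (3).

Finally, $\frac{\log(m+1)}m\le\frac{\log m}{m-1}$ by concavity of the logarithm. The last term of (3) is therefore at most $\big(\frac{d-1}2\log m+\log\frac m\delta\big)/(m-1)$, which gives (1). $\square$

*Proof of Corollary 3.3.* A module with $v_i\le e^{3m}$ contributes at least $\log m$ to $R_0$, and no module contributes a negative amount. If at most one module has $v_i>e^{3m}$, then $R_0\ge(d-1)\log m$ and Theorem 3.2 applies. If two modules do, then $C>6m$ because $\sigma_i\le1$. The right side of (1) then exceeds $1\ge\Delta$. $\square$

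## B A generalization bound for all noise levels

We now use a prior that does not involve $\sigma$. Its direction is uniform and the logarithm of its norm is Cauchy. Priors of this type on a scale parameter are known in shrinkage estimation (Schmidt and Makalic, 2018).

**Theorem B.1.** *Fix $D$, $m\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, inequality (1) holds with the remainder (4), simultaneously for all $\Theta^F$, all $\alpha$ and all $\sigma_1,\dots,\sigma_d>0$.*

*Proof.* Consider a module of dimension $k$, and let $B$ be the volume of the ball of radius $\sqrt k$ about the origin. The standard Gaussian density is at least $(2\pi e)^{-k/2}$ on this ball, so $B\le(2\pi e)^{k/2}$.

For $w\ne0$, put $\ell=\log(\|w\|^2/k)$. The set $\{\ell\le t\}$ has volume $Be^{kt/2}$. Hence

$$
p(w)=\frac{4}{\pi(16+\ell^2)}\cdot\frac{2e^{-k\ell/2}}{kB}
$$

has total mass $\int_{\mathbb R}\frac{4\,dt}{\pi(16+t^2)}=1$. Call this distribution $P_k$. We have $-\log p(w)=F(\ell)$, where

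$$
F(t)=\frac{kt}2+\log(16+t^2)+\log\frac{\pi kB}{8}.
$$

Its derivatives satisfy

$$
F'(t)=\frac k2+\frac{2t}{16+t^2}\ge\frac14,\qquad F''(t)=\frac{2(16-t^2)}{(16+t^2)^2}\le\frac18 .
$$

So $\phi(x)=F(\log(x/k))$ is concave, because $x^2\phi''(x)=(F''-F')(\log(x/k))<0$. With $v=\sigma^2+\|z\|^2/k$, inequality (5) gives, for all $z$ and $\sigma$,

$$
\begin{aligned}
\mathrm{KL}\big(\mathcal N(z,\sigma^2I)\,\|\,P_k\big)
&\le F(\log v)-\frac k2\log(2\pi e\sigma^2)\\
&\le\frac k2\log\frac v{\sigma^2}+\log\big(k(16+\log^2v)\big).
\end{aligned}
$$

Let $P$ be the product of the $P_{k_i}$, centered at $\Theta^0$, and let $Q$ be the law of $\Theta^\alpha+U$. Summing over modules gives $\mathrm{KL}(Q\|P)\le\frac12C+2R$, with $R$ as in (4). Theorem A.1 then yields

$$
m\Delta^2\le\frac14C+R+\frac12\log\frac{m+1}\delta .
$$

Since $m+1\le m^2$, this implies (1). $\square$

At the sizes in the experiments of Chatterji et al. (2019), the remainder (4) is also smaller than $R_0$. For example, if $m=50{,}000$, $k_i\le5\cdot10^7$ and $|\log v_i|\le40$, then $k_i(16+\log^2v_i)<10^{11}<(7m-2\log v_i)^2$.

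## C Why the two remainders differ

This appendix is not used in the proofs above. It shows that uniformity in $\sigma$ cannot be combined with the remainder $R_0$ in the setting of Section 2.1.

The grid argument of Chatterji et al. (2019) may appear to give both. However, their rounding condition $v_i\le\exp\big(\frac{4m-j_i}{k_i}+1\big)\le e^{1/k_i}v_i$ is solved by $j_i=\lfloor4m+k_i-k_i\log v_i\rfloor$. Their formula for $j_i$ omits a factor $k_i$ inside the floor, and restoring it makes the remainder depend on $k_i$.

**Proposition C.1.** *Fix $\delta\in(0,1)$. For all sufficiently large $m$, there are a distribution $D$ and a one-module family $f_\theta$ such that, for every sample, (1) with $R=R_0$ fails for some $\sigma\in[\frac12,1]$.*

*Proof.* Let the input be uniform on $\{1,\dots,2m\}$, and let the label always be the first of two classes. Choose pairwise disjoint nonempty open intervals $I_A\subset[\frac12,1]$, one for each set $A$ of inputs, and let $\sigma_A$ be the midpoint of $I_A$. For $\theta\in\mathbb R^k$ with $\|\theta\|/\sqrt k\in I_A$, let $f_\theta$ be correct exactly on $A$. For all other $\theta$, let it be wrong everywhere.

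By the law of large numbers, we can take $k$ so large that, for each of the finitely many sets $A$, a vector $u\sim\mathcal N(0,\sigma_A^2I)$ satisfies $\|u\|/\sqrt k\in I_A$ with probability at least $0.9$.

Set $\theta^0=\theta^F=0$, so that $C=0$. Given $S$, let $A$ be the set of observed inputs and take $\sigma=\sigma_A$. The expected training loss is at most $0.1$. Since $|A|\le m$, the expected population loss is at least $0.45$. Thus $\Delta\ge0.35$. On the other hand, $R_0\le\log(7m+3)$, so the right side of (1) is below $0.35$ for large $m$. $\square$
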